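# A sharp threshold for the functional convolution model with several covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the convolution model in which each of $n$ responses is a sum of $p$ inputs convolved with unknown kernels, plus noise. The supports of the kernels and inputs and the observation window are known, arbitrary bounded open subsets of $\mathbb R^d$. To these sets and to $n$ we attach a real number, the margin, defined by the ranks of finite matrices. If the margin is positive and the inputs are nondegenerate Gaussian functions with polynomially decaying spectrum, a ridge estimator attains the classical deconvolution rate over Sobolev balls, which is minimax. This holds with no logarithmic loss, even when $n<p$. If the margin is negative, no inputs and no estimator give better than a logarithmic rate. The case of zero margin is left open. For kernels of length $L$, inputs of length $T$ and responses observed on the whole line, the threshold is $n(T+L)=pL$.

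**MSC 2020 subject classifications:** Primary 62R10, 62G20; secondary 62J07.

**Keywords and phrases:** Functional data, convolution model, concurrent model, ridge regression, minimax rate, phase transition.

## 1. Introduction

In Functional Data Analysis, a response curve often depends on the recent history of several input curves. The simplest description of this dependence is the convolution model

$$W_i(t)=\sum_{j=1}^p\int\theta_j(u)\,Z_{ij}(t-u)\,du+\eta_i(t),\qquad t\in V,\quad i=1,\dots,n. \tag{1.1}$$

The unknown kernel $\theta_j$ vanishes outside $K_j$, the observed input $Z_{ij}$ vanishes outside $U_j$, and $\eta_i$ is a noise. The sets $K_j$, $U_j$ and $V$ are known nonempty bounded open subsets of $\mathbb R^d$. We call them the *geometry* of the model. Observation on the whole space corresponds to a large window $V$.

Manrique, Crambes and Hilgert [9] use the Fourier transform to relate the one-input model on the whole line to the functional concurrent model. They estimate the latter by a ridge regression at each point, with a constant or a functional regularization parameter. They raise the question of optimal rates (Remark 3.8), and name two directions for further work: several covariates, and the convolution model itself.

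Combining these directions brings a new difficulty. At each frequency there are $n$ equations for $p$ unknowns, so the concurrent model is singular everywhere when $n<p$. If the window truncates the responses, the frequencies do not even separate. It is then unclear how many curves are needed, and what accuracy is lost by using few of them.

The existing results do not settle this question. Pensky and Sapatinas [12] and Magnani et al. [8] treat a single unknown function in periodic settings, where the Fourier transform diagonalizes the problem. In discrete time with white inputs, Oymak and Ozay [11] and Djehiche et al. [4] obtain near-optimal bounds when the number of observations exceeds the number of unknowns by logarithmic factors. Their arguments rely on a well conditioned design matrix. Onatski and Kargin [10] show that this fails when the two numbers are proportional, even for one input.

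The purpose of this paper is to locate the threshold for every geometry, in every dimension. We define a margin $\delta_n$, which does not involve the law of the inputs, and prove a dichotomy for kernels of Sobolev smoothness $s$ and noise level $\sigma$.

- If $\delta_n>0$ and the inputs are nondegenerate Gaussian functions with spectrum of order $|\xi|^{-2a}$, the minimax squared error under white noise is of order $(\sigma^2/n)^{2s/(2s+2a+d)}$. This is the usual rate for deconvolving one function from a kernel whose transform has no zeros (see Cavalier [2]). We also obtain the exact rate under square integrable noise, which is the type of noise considered in [9].
- If $\delta_n<0$, the minimax squared error is at least of order $(\log(1/\sigma))^{-2s}$, whatever the inputs.

Thus, outside the critical case $\delta_n=0$, random inputs need no more curves than the best designed ones. For instance, a single curve observed on the whole line determines ten kernels of length $L$ at the optimal rate as soon as the inputs last longer than $9L$.

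Section 2 defines the estimator and the margin. Section 3 states the main theorems. Section 4 computes the threshold for three families of geometries, including one where counting equations and unknowns gives the wrong answer. Section 5 concludes, and the proofs are gathered in Section 6.

## 2. Estimator and hypotheses

We write $\mathcal Ff(\xi)=\int e^{-2\pi\mathrm i\,\xi\cdot t}f(t)\,dt$ and $\langle\xi\rangle=1+|\xi|$, so that $\langle\xi\rangle\le\langle\omega\rangle\langle\xi-\omega\rangle$. The Sobolev norm is given by $\|f\|_{H^s}^2=\int\langle\xi\rangle^{2s}|\mathcal Ff|^2$, and $|E|$ is the Lebesgue measure of a set $E$.

Let $Z$ be the $n\times p$ matrix $(Z_{ij})$, let $\beta=\mathcal F\theta$, and put $A\theta=\mathbf 1_V\,(Z*\theta)$. After extension by zero outside $V$, model (1.1) reads $W=A\theta+\eta$.

### 2.1. A ridge estimator with a functional parameter

For $\xi\in\mathbb R^d$, consider the Hilbert norm

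$$\|g\|_\xi^2=\int\langle\omega-\xi\rangle^{-2d}\,|\mathcal Fg(\omega)|^2\,d\omega$$

on $H^{-d}(\mathbb R^d;\mathbb C^n)$. We use the same notation for scalar $g$. This norm measures the energy of $g$ near the frequency $\xi$.

Let $\vartheta$ range over $\prod_jL^2(K_j;\mathbb C)$. Denote by $\Pi_\xi$ the orthogonal projection, for $\|\cdot\|_\xi$, onto the orthogonal complement of $\{A\vartheta:\mathcal F\vartheta(\xi)=0\}$. Then $\Pi_\xi A\vartheta$ depends only on $\mathcal F\vartheta(\xi)$, which can be any vector of $\mathbb C^p$. We may therefore write $\Pi_\xi A\vartheta=X_\xi\,\mathcal F\vartheta(\xi)$, where $X_\xi$ is a linear map on $\mathbb C^p$. This gives an exact concurrent model,

$$\Pi_\xi W=X_\xi\,\beta(\xi)+\Pi_\xi\eta .$$

Given a function $\Lambda>0$, we apply to it the ridge method of [9]:

$$\hat\beta(\xi)=\big(X_\xi^*X_\xi+\Lambda(\xi)I_p\big)^{-1}X_\xi^*W,\qquad \hat\theta=\operatorname{Re}\mathcal F^{-1}\hat\beta. \tag{2.1}$$

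These objects are measurable in $(\xi,Z,W)$, because $\Pi_\xi$ can be obtained by orthonormalizing a countable measurable family. Borrowing information from neighbouring frequencies is also the principle of the local polynomial method of Pintelon et al. [13].

The role of the denominator $\sum_i|X_i|^2$ of [9] is now played by

$$S_n(\xi)=\lambda_{\min}(X_\xi^*X_\xi)=\inf\big\{\|A\vartheta\|_\xi^2:\ |\mathcal F\vartheta(\xi)|=1\big\}. \tag{2.2}$$

### 2.2. General hypotheses

The hypotheses on the inputs involve an exponent $a>d/2$.

**(A1)** The rows $Z_1,\dots,Z_n$ are i.i.d. Gaussian elements of $\prod_jL^2(U_j;\mathbb R)$, and $\mathbb E|\mathcal FZ_1(\xi)|^2\le C\langle\xi\rangle^{-2a}$.

**(A2)** The Cameron–Martin space of $Z_1$ contains every $g\in H^a(\mathbb R^d;\mathbb R^p)$ such that each $g_j$ has compact support in $U_j$.

**Remark 2.1.** Independent Brownian motions, Brownian bridges or Ornstein–Uhlenbeck processes on $(0,T)$ satisfy (A1) and (A2) with $a=1$.

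In any dimension, let $G$ be a centered stationary Gaussian field with values in $\mathbb R^p$ whose spectral density matrix has eigenvalues of order $\langle\xi\rangle^{-2a}$. Let $\chi_j$ be smooth, positive on $U_j$ and zero elsewhere. Then $Z_{1j}=\chi_jG_j$ satisfies both hypotheses. If $\chi_j=1$ on $V-K_j$, the responses are those of the stationary inputs themselves.

The noises $\eta_i$ are i.i.d. and independent of $Z$. We consider two cases, each with an exponent $d_0$.

**(N1)** $\eta_1$ is Gaussian white noise of level $\sigma$ on $V$. We set $d_0=d$.

**(N2)** $\eta_1$ is a centered random element of $L^2(V)$, of unknown law, with $\mathbb E\|\eta_1\|_{L^2}^2\le\sigma^2$. We set $d_0=0$.

For $s>0$, let $\Theta_s$ be the set of real $\theta$ such that $\|\theta\|_{H^s(\mathbb R^d)}\le1$ and $\theta_j=0$ outside $K_j$. The minimax risk is

$$\mathcal R_n(\sigma)=\inf_{\tilde\theta}\ \sup\ \mathbb E\|\tilde\theta-\theta\|_{L^2}^2 .$$

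The infimum is over all estimators based on $(Z,W)$. The supremum is over $\theta\in\Theta_s$ and, under (N2), over the law of the noise.

### 2.3. The margin

For a set $E$ and $\delta>0$, put $E^0=E$ and

$$E^\delta=\{x:\operatorname{dist}(x,E)<\delta\},\qquad E^{-\delta}=\{x:\operatorname{dist}(x,E^c)>\delta\}.$$

Let $\delta\in\mathbb R$, let $\Omega$ be a positive integer, and let $\mathbb L=\Omega^{-1}\mathbb Z^d$. A *$(\delta,\Omega)$-design* is an $n\times p$ array $D$ of real functions on $\mathbb L$, with $D_{ij}=0$ outside $U_j^{-\delta}$. Its *Sylvester matrix* has rows $(i,x)$ with $x\in\mathbb L\cap V^{-\delta}$, columns $(j,y)$ with $y\in\mathbb L\cap K_j^{\delta}$, and entries $D_{ij}(x-y)$. The design is *injective* if these columns are linearly independent.

**Definition 2.2.** The *margin* $\delta_n$ is the supremum of the numbers $\delta$ such that injective $(\delta,\Omega)$-designs exist for arbitrarily large $\Omega$.

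An injective design remains one when $\delta$ decreases, and $\delta_n$ is nondecreasing in $n$. The definition involves only ranks and requires no bound on condition numbers.

## 3. Asymptotic properties

### 3.1. Identifiability

The first theorem shows that, at each frequency, $S_n(\xi)$ is at least of the order $n\langle\xi\rangle^{-2a}$ that one would expect from a design of full rank.

**Theorem 3.1.** *Assume (A1), (A2) and $\delta_n>0$. Almost surely, $S_n(\xi)>0$ for all $\xi$, so that $A$ is injective. Moreover, there are constants $c,C>0$, independent of $n$ and $\xi$, such that for all $u\ge0$,*

$$\mathbb P\big(S_n(\xi)<e^{-u}\langle\xi\rangle^{-2a}\big)\le Ce^{-cu^{d+1}},\qquad \mathbb E\Big[\frac1{S_n(\xi)}\Big]\le C\,\frac{\langle\xi\rangle^{2a}}n. \tag{3.1}$$

**Remark 3.2.** The proof does not compare $A^*A$ with its expectation. We perturb the inputs by $D*h$, where $D$ is one injective design and $h$ is a scalar function with small support. A value of $h$ that makes the model nearly singular behaves like an eigenvalue, and we show that only boundedly many such values can be well separated from each other.

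### 3.2. Rate of convergence

**Theorem 3.3.** *Assume (A1), (A2), one of (N1) and (N2), $\delta_n>0$ and $0<\sigma^2\le n$. There are constants $c,C>0$, independent of $n$ and $\sigma$, such that*

$$c\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+2a+d_0}}\le\mathcal R_n(\sigma)\le C\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+2a+d_0}} .$$

*The upper bound is attained by the estimator (2.1) with*

$$\Lambda(\xi)=n\,\Omega^{-2a}\big(\langle\xi\rangle/\Omega\big)^{2s+2d},\qquad \Omega=\big\lceil(n/\sigma^2)^{1/(2s+2a+d_0)}\big\rceil. \tag{3.2}$$

The theorem covers both a growing sample with fixed noise, as in [9], and a fixed sample with vanishing noise. The choice (3.2) depends on $s$, $a$, $\sigma$ and the type of noise.

### 3.3. Sharpness of the threshold

The next result needs neither (A1) nor (A2). In particular, the inputs may be deterministic.

**Theorem 3.4.** *Fix $n$ with $\delta_n<0$ and assume (N1) or (N2). Let $Z$ have any law such that $Z_{ij}\in L^1(U_j;\mathbb R)$. There is $c>0$ such that for all $0<\sigma\le1/2$,*

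$$\mathcal R_n(\sigma)\ge c\,\big(\log(1/\sigma)\big)^{-2s}.$$

Call a geometry $(K_j',U_j',V')$ *more favourable* than $(K_j,U_j,V)$ if $\overline{K_j'}\subset K_j$ and $\overline{U_j}\subset U_j'$ for all $j$, and $\overline V\subset V'$.

**Corollary 3.5.** *Fix $n$. If a geometry has a nonnegative margin, every more favourable geometry has a positive margin. In particular, suppose that some inputs give $\mathcal R_n(\sigma)=o((\log(1/\sigma))^{-2s})$ as $\sigma\to0$. Then, in every more favourable geometry, all inputs satisfying (A1) and (A2) give the rate of Theorem 3.3.*

Hence a family of geometries that is totally ordered by this relation contains at most one critical geometry.

## 4. Computation of the threshold

**Theorem 4.1.** *In each of the following cases, $\delta_n$ has the sign of $\Delta$ whenever $\Delta\ne0$.*

*(a) The dimension is arbitrary, $V$ and the $K_j$ have boundaries of measure zero, $\overline V-\overline{K_j}\subset U_j$ for all $j$, and*
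$$\Delta=n|V|-\sum_{j=1}^p|K_j|.$$

*(b) $d=1$, $K_j=(0,L)$, $U_j=(0,T)$, $V=(t_0,t_1)$ with $t_0<T$ and $t_1>L$, and*
$$\Delta=n\,|V\cap(0,T+L)|-pL.$$

*(c) $n=1$, $2\le p\le2^d$, $K_j=(0,L)^d$, $U_j=(0,T)^d$, $V\supset[0,T+L]^d$, and*
$$\Delta=T-L.$$

**Remark 4.2.** Case (a) covers stationary inputs. Only the volumes of the window and of the supports matter, and their shapes play no role. Case (b) contains observation on the whole line, where the threshold is $n(T+L)=pL$.

**Remark 4.3.** Case (c) shows that the margin cannot be replaced by a count of equations and unknowns. For $d=p=2$, that count would give the threshold $T=(\sqrt2-1)L$ instead of $T=L$. For $n=1$, a large window and dilates of the standard simplex as supports, the Sylvester matrix represents $(v_j)\mapsto\sum_jD_{1j}v_j$ on polynomials of bounded total degree. Its generic rank is the subject of Fröberg's conjecture [5].

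## 5. Conclusions

Outside the critical case, one rank condition decides how difficult the convolution model is. When it holds with room to spare, nondegenerate Gaussian inputs produce a concurrent model of full rank, and ridge regression with a functional parameter is minimax. When it fails with room to spare, no choice of inputs gives a polynomial rate.

The critical case remains open, as does an adaptive choice of $\Lambda$. Our constants depend on the geometry, and we have not studied their growth as the margin tends to zero.

## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use the following form of Gaussian concentration [6, Ch. 3]: a Gaussian vector $G$ in a Hilbert space satisfies $\mathbb P(\|G\|>t)\le C\exp(-ct^2/\mathbb E\|G\|^2)$, with absolute constants. Finitely supported functions on a lattice are identified with sums of point masses.

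### 6.1. Proof of Theorem 3.1

Let $n_0$ be the smallest sample size with a positive margin. We take $n=n_0$ until the last paragraph of this subsection. We begin with three lemmas.

**Lemma 6.1.** *There are $\gamma\in(0,1/6)$ and an $n\times p$ array $D$ of real measures, with $D_{ij}$ supported on a finite subset of $U_j^{-6\gamma}$, such that*

$$\|f\|_{L^2}\le C\,\|D*f\|_{L^2(V^{-3\gamma})} \tag{6.1}$$

*for all $f\in\prod_jL^2(K_j^{3\gamma};\mathbb C)$.*

*Proof.* Take an injective $(\delta,\Omega)$-design $D$ with $0<\delta<1$ and $\sqrt d/\Omega\le\delta/2$, and put $\gamma=\delta/6$. For $y\in[0,1/\Omega)^d$, the function $x\mapsto f_j(x+y)$ on $\mathbb L$ vanishes outside $K_j^\delta$. Injectivity of the Sylvester matrix gives

$$\sum_{x\in\mathbb L}|f(x+y)|^2\le C\sum_{x\in\mathbb L\cap V^{-\delta}}|(D*f)(x+y)|^2 .$$

The points $x+y$ on the right belong to $V^{-3\gamma}$. Integrating over $y$ gives (6.1). □

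**Lemma 6.2.** *There is a constant $C_d$ with the following property. Let $g$ be entire on $\mathbb C^d$, with $\max_{[-1,1]^d}|g|\ge1$ and $|g(z)|\le e^{t}$ for $|z|\le12\sqrt d$. Then $|g|\ge e^{-C_dt}$ on at least three quarters of $[-1,1]^d$.*

*Proof.* We use Cartan's estimate [7, Ch. I, Theorem 11]. Let $f$ be holomorphic for $|z|\le2er$ with $f(0)=1$, and let $0<\epsilon<1$. Then

$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|w|\le2er}|f(w)|$$

for $|z|\le r$, outside discs whose radii sum to at most $4\epsilon r$.

Choose $x_0$ in the cube with $|g(x_0)|\ge1$. Apply the estimate with $r=2\sqrt d$ to $z\mapsto g(x_0+z\omega)/g(x_0)$, for each real unit vector $\omega$. In polar coordinates around $x_0$, the exceptional set has measure at most $C\epsilon$. It remains to choose $\epsilon$ small. □

**Lemma 6.3.** *Let $\chi\in C_c^\infty$ be real and even with $\int\chi^2=1$. Let $\zeta$ be real white noise, $g=\operatorname{Re}\mathcal F(\chi\zeta)$ and $0<\alpha<1$. There is $c>0$ such that for every cube $J$ and every $t>0$,*

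$$\mathbb P\big(|\{\xi\in J:|g(\xi)|\le t\}|\ge\alpha|J|\big)\le(4t/\alpha)^{\lfloor c|J|\rfloor}.$$

*Proof.* The covariance of $g$ is $\frac12[\rho(\xi-\xi')+\rho(\xi+\xi')]$, where $\rho=\mathcal F(\chi^2)$ is a Schwartz function with $\rho(0)=1$. Call $(\xi_1,\dots,\xi_\ell)$ *separated* if the $2\ell$ points $\pm\xi_k$ are at mutual distances at least $r$. Fix $r$ large, depending only on $\chi$. By diagonal dominance, the covariance matrix of $g$ at a separated tuple is at least $I_\ell/4$. The joint density is then at most $1$, so all the $|g(\xi_k)|$ are at most $t$ with probability at most $(2t)^\ell$.

Let $E=\{\xi\in J:|g(\xi)|\le t\}$. By Fubini's theorem, the set of separated tuples in $E^\ell$ has expected measure at most $(2t|J|)^\ell$.

When such a tuple is built point by point, each point has to avoid at most $2\ell$ balls of radius $r$. For $\ell=\lfloor c|J|\rfloor$ with $c$ small, these balls have total measure at most $\alpha|J|/2$. So if $|E|\ge\alpha|J|$, the set of separated tuples in $E^\ell$ has measure at least $(\alpha|J|/2)^\ell$. Markov's inequality concludes the proof. □

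Fix $\gamma$ and $D$ as in Lemma 6.1. Fix also a smooth even probability density $\phi$, supported in the open ball of radius $\gamma$, with $\mathcal F\phi\ge0$ everywhere and $\mathcal F\phi\ge1/2$ on $[-1,1]^d$. The convolution square of a narrow even bump has these properties.

Let $C_0\ge1$ be a constant. For $m\in\mathbb Z^d$, put $Q_m=m+[-\frac12,\frac12]^d$ and

$$\mathcal P_m=\Big\{f\in\prod_jL^2(K_j^\gamma;\mathbb C):\ \sup_{Q_m}|\mathcal Ff|\ge1,\ \ \sup_{\mathbb R^d}|\mathcal Ff|\le C_0\Big\},$$

$$\mu_m(Z)=\langle m\rangle^a\inf_{f\in\mathcal P_m}\|Z*f\|_{L^2(V^{-\gamma})}.$$

The function $\mu_m$ is upper semicontinuous in $Z$, hence measurable.

The next proposition is the central step. Its proof uses an auxiliary function, as in the Thue–Siegel method, and conditionally independent copies, as in the decoupling lemma of Costello, Tao and Vu [3].

**Proposition 6.4.** *There are $c,C>0$ such that $\mathbb P(\mu_m(Z)<e^{-u})\le Ce^{-cu^{d+1}}$ for all $m\in\mathbb Z^d$ and $u\ge0$.*

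*Proof.* Let $N$ be a large integer. Neither the constants nor the required size of $N$ will depend on $m$. We write $x=(\xi-m)/N$ and put

$$J=m+[-N,N]^d,\qquad b=a+2d,\qquad \tau=2\pi\sup\Big\{|t|:t\in\bigcup_jK_j^1\Big\}\ge1 .$$

*Step 1: multipliers and constants.* Let $\gamma'=\gamma/\sqrt d$ and $\operatorname{sinc}y=(\sin y)/y$. For a complex polynomial $P$ of degree at most $N$ in each variable, define $w_P$ by

$$\mathcal Fw_P(\xi)=P(x)\prod_{l=1}^d\operatorname{sinc}(\gamma'x_l)^{2N}.$$

The function $w_P$ is a combination of derivatives of a modulated B-spline. It is supported in $[-\gamma'/\pi,\gamma'/\pi]^d$, hence in the ball of radius $\gamma$.

Suppose $\max_{[-1,1]^d}|P|\le1$. Bernstein's growth bound for polynomials, applied in each variable, gives $|P(z)|\le\prod_l(2\langle z_l\rangle)^N$ on $\mathbb C^d$. Since $|\operatorname{sinc}(\gamma'y)|\le2/(\gamma'\langle y\rangle)$ for real $y$, we get

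$$|\mathcal Fw_P(\xi)|\le(C_1/\langle x\rangle)^N,\qquad C_1=(8/\gamma'^2)^d. \tag{6.2}$$

Suppose now that $\max_{[-1,1]^d}|P|=1$, and let $f\in\mathcal P_m$. The Phragmén–Lindelöf principle gives $|\mathcal Ff(m+Nz)|\le C_0e^{\tau N|z|}$. Apply Lemma 6.2 to $P$, and to the scalar product of $\mathcal Ff(m+Nz)$ with a suitable unit vector. The product of the sinc factors is at least $2^{-dN}$ on $J$. Hence there is $B_0$, depending only on $d$ and $\tau$, such that for large $N$,

$$|\mathcal Fw_P|\,|\mathcal Ff|\ge e^{-B_0N}\quad\text{on at least half of }J. \tag{6.3}$$

We now fix, in this order,

$$B=B_0+2,\qquad R=C_1e^B,\qquad M=\lceil e^2\tau R\rceil,\qquad q=pM^d .$$

*Step 2: splitting the inputs.* Take $\chi$ as in Lemma 6.3, supported in the ball of radius $\gamma/(2q)$. Put

$$\psi(t)=2\cos(2\pi m\cdot t)\,N^d\phi(Nt),\qquad h=N^{-b}\,\psi*(\chi\zeta).$$

For $N\ge2q$, the real Gaussian function $h$ is supported in the ball of radius $\gamma/q$. We have $\mathcal F\psi\ge1/2$ on $J$, and $\langle\xi\rangle^a|\mathcal F\psi(\xi)|\le C\langle m\rangle^aN^a$ everywhere. Also $\mathbb E\|h\|_{L^2}^2\le CN^{d-2b}\le CN^{-3d}$.

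Consider the operator

$$g\longmapsto\langle m\rangle^{-a}N^{-b}\,D*\psi*(\chi g).$$

It maps $L^2$ into $H^a$ with norm at most $CN^{-2d}$, and its values are supported in fixed compact subsets of the $U_j$. On functions with these supports, (A2) and the closed graph theorem bound the Cameron–Martin norm of $Z$ by a constant times the $H^a$ norm. For large $N$, the operator is therefore a contraction into the Cameron–Martin space. Equivalently, the covariance of $\langle m\rangle^{-a}D*h$ is dominated by that of $Z$.

It follows that $Z$ has the law of $Z'+\langle m\rangle^{-a}D*h$, where $Z'$ is Gaussian and independent of $h$. Moreover $\mathbb E|\mathcal FZ'(\xi)|^2\le C\langle\xi\rangle^{-2a}$, so that

$$\Gamma^2=\langle m\rangle^{2a}\int|\mathcal FZ'(\xi)|^2\langle\xi-m\rangle^{-2b}\,d\xi$$

has expectation at most $C$.

Let $h_1,\dots,h_q$ be independent copies of $h$, independent of $Z'$. Put $H_k=\mathcal Fh_k$ and $Z^{(k)}=Z'+\langle m\rangle^{-a}D*h_k$. Conditioning on $Z'$ and using Jensen's inequality, we obtain

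$$\mathbb P\big(\mu_m(Z)<R^{-N}\big)^q\le\mathbb P(\mathcal B),\qquad\mathcal B=\big\{\mu_m(Z^{(k)})<R^{-N}\text{ for all }k\big\}. \tag{6.4}$$

Let $\mathcal G$ be the event that $\Gamma\le N^d$ and $\|h_k\|_{L^1}\le1$ for all $k$. By Gaussian concentration, $\mathbb P(\mathcal G^c)\le Ce^{-cN^{d+1}}$.

We now work on $\mathcal B\cap\mathcal G$. There $|H_k|\le1$, and we can choose $f_k\in\mathcal P_m$ with

$$\langle m\rangle^a\|Z^{(k)}*f_k\|_{L^2(V^{-\gamma})}\le R^{-N}. \tag{6.5}$$

*Step 3: an approximate linear relation.* For polynomials $P_1,\dots,P_q$ of degree at most $N$ in each variable, define

$$F_r=\sum_{k=1}^qw_{P_k}*h_k^{*r}*f_k,\qquad0\le r<q,$$

where $h_k^{*r}$ is the $r$-th convolution power. The $j$-th component of $F_r$ vanishes outside $K_j^{3\gamma}$.

We require all derivatives of $\mathcal FF_0$ of order less than $MN$ to vanish at $m$. This imposes at most $p(MN)^d=qN^d$ linear conditions on $q(N+1)^d$ coefficients, so there is a nonzero solution. We normalize it by $\max_k\max_{[-1,1]^d}|P_k|=1$. Then (6.2) gives

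$$|\mathcal FF_r(\xi)|\le qC_0\,(C_1/\langle x\rangle)^N. \tag{6.6}$$

On each real line through $m$, the function $\mathcal FF_0$ is bounded and of exponential type at most $\tau$. By Bernstein's inequality, its derivative of order $MN$ along that line is at most $\tau^{MN}qC_0C_1^N$. For $|x|\le R$, Taylor's formula then yields

$$|\mathcal FF_0(\xi)|\le qC_0C_1^N\frac{(\tau RN)^{MN}}{(MN)!}\le qC_0C_1^Ne^{-MN}\le qC_0e^{-BN}. \tag{6.7}$$

The last inequality uses $M\ge\log R=B+\log C_1$.

*Step 4: propagation of the relation.* Let $\nu_r=\sup_\xi\langle\xi-m\rangle^b|\mathcal FF_r(\xi)|$. Using (6.6) in the region $|x|>R$, we have for $N\ge b$

$$\nu_r\le CN^b\Big(\sup_{|x|\le R}|\mathcal FF_r|+e^{-BN}\Big). \tag{6.8}$$

In particular $\nu_0\le CN^be^{-BN}$, by (6.7). For $r<q-1$, the definition of $Z^{(k)}$ gives the identity

$$D*F_{r+1}=\langle m\rangle^a\sum_kw_{P_k}*h_k^{*r}*(Z^{(k)}*f_k)-\langle m\rangle^aZ'*F_r .$$

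On $V^{-3\gamma}$, the first term involves only the values of $Z^{(k)}*f_k$ on $V^{-\gamma}$. By (6.2), (6.5) and Plancherel's theorem, its norm in $L^2(V^{-3\gamma})$ is at most $qC_1^NR^{-N}=qe^{-BN}$. The $L^2$ norm of the second term is at most $\Gamma\nu_r$. Hence (6.1) gives

$$\sup|\mathcal FF_{r+1}|\le C\|F_{r+1}\|_{L^2}\le C\big(e^{-BN}+N^d\nu_r\big).$$

We combine this with (6.8) and iterate. Since $q$ does not depend on $N$, we obtain

$$\nu_r\le N^Ce^{-BN},\qquad0\le r<q. \tag{6.9}$$

*Step 5: two of the $H_k$ are close.* Choose $k$ with $\max_{[-1,1]^d}|P_k|=1$, and expand

$$\prod_{l\ne k}\big(z-H_l(\xi)\big)=\sum_{r<q}\alpha_r(\xi)z^r .$$

Then $\sum_r|\alpha_r|\le2^q$, and

$$\sum_{r<q}\alpha_r\,\mathcal FF_r=\mathcal Fw_{P_k}\,\mathcal Ff_k\prod_{l\ne k}(H_k-H_l).$$

By (6.3), (6.9) and $B=B_0+2$, we have $\prod_{l\ne k}|H_k-H_l|\le e^{-N}$ on half of $J$ when $N$ is large. Thus for some $l\ne k$,

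$$|H_k-H_l|\le e^{-N/q}\quad\text{on a subset of }J\text{ of measure at least }|J|/(2q). \tag{6.10}$$

We have shown that $\mathcal B\cap\mathcal G$ is contained in the union of the events (6.10) over all pairs $k\ne l$. For a fixed pair, $H_k-H_l$ has the law of $\sqrt2N^{-b}\mathcal F\psi\,\mathcal F(\chi\zeta)$. Lemma 6.3, with $\alpha=1/(2q)$ and $t=2N^be^{-N/q}$, bounds the probability of (6.10) by $e^{-cN^{d+1}}$.

By (6.4), we conclude that $\mathbb P(\mu_m(Z)<R^{-N})\le Ce^{-cN^{d+1}}$ for all large $N$. Take $N=\lfloor u/\log R\rfloor$, and increase $C$ to cover bounded values of $u$. □

*Proof of Theorem 3.1.* Let $\vartheta\in\prod_jL^2(K_j;\mathbb C)$ be nonzero, and put $y_l=\sup_{Q_l}|\mathcal F\vartheta|$ for $l\in\mathbb Z^d$. This sequence is bounded. Let $\xi\in Q_k$, and choose $m$ maximizing $y_m\langle m-k\rangle^{-(a+d+1)}$. Then $y_m>0$ and

$$y_k\le\langle m-k\rangle^{-(a+d+1)}y_m,\qquad y_l\le\langle l-m\rangle^{a+d+1}y_m\quad\text{for all }l. \tag{6.11}$$

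Put $\phi_m(t)=e^{2\pi\mathrm i\,m\cdot t}\phi(t)$. The second inequality in (6.11) and the rapid decay of $\mathcal F\phi$ show that $2y_m^{-1}\phi_m*\vartheta$ belongs to $\mathcal P_m$, for a constant $C_0$ depending only on $\phi$, $a$ and $d$. We use this $C_0$ in Proposition 6.4. On $V^{-\gamma}$ we have $Z*\phi_m*\vartheta=\phi_m*A\vartheta$, so that

$$\tfrac12\langle m\rangle^{-a}\mu_my_m\le\|\phi_m*A\vartheta\|_{L^2}\le C\|A\vartheta\|_m\le C\langle m-k\rangle^d\|A\vartheta\|_\xi .$$

With the first inequality in (6.11), this gives

$$|\mathcal F\vartheta(\xi)|\le C\kappa_k\langle\xi\rangle^a\|A\vartheta\|_\xi,\qquad\kappa_k=\sup_m\frac1{\langle m-k\rangle\,\mu_m},$$

whenever $\kappa_k$ is finite. By Proposition 6.4,

$$\mathbb P(\kappa_k>e^u)\le C\sum_m\exp\big(-c(u+\log\langle m-k\rangle)^{d+1}\big)\le Ce^{-cu^{d+1}} .$$

So all the $\kappa_k$ are almost surely finite, and $S_{n_0}(\xi)\ge c\,\kappa_k^{-2}\langle\xi\rangle^{-2a}$ on $Q_k$. This proves the theorem for $n=n_0$.

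For $n\ge n_0$, form $g=\lfloor n/n_0\rfloor$ disjoint groups of $n_0$ curves, with corresponding quantities $S^{(1)},\dots,S^{(g)}$. By (2.2), $S_n\ge\sum_lS^{(l)}$. This gives the positivity and the first bound in (3.1). It also gives $1/S_n\le g^{-2}\sum_l1/S^{(l)}$, which proves the second. □

### 6.2. Proof of Theorem 3.3

*Upper bound.* Put $\Sigma=X_\xi^*X_\xi$ and $\varrho(\xi)=\mathbb E\|\eta_1\|_\xi^2$. We have

$$\hat\beta(\xi)-\beta(\xi)=-\Lambda(\Sigma+\Lambda)^{-1}\beta(\xi)+(\Sigma+\Lambda)^{-1}X_\xi^*\eta .$$

The $\eta_i$ are independent and centered, so $\mathbb E|\langle\eta,G\rangle_\xi|^2\le\varrho(\xi)\|G\|_\xi^2$ for every fixed $G$. Given $Z$, the last term is therefore centered, with second moment at most

$$\varrho\operatorname{tr}\big[\Sigma(\Sigma+\Lambda)^{-2}\big]\le\frac{p\varrho}{S_n+\Lambda}.$$

The squared bias is at most $\Lambda|\beta|^2/(S_n+\Lambda)$. Theorem 3.1 and (3.2) now give

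$$
\begin{aligned}
\mathbb E|\hat\beta(\xi)-\beta(\xi)|^2&\le C\big(\Lambda|\beta|^2+\varrho\big)\min\Big(\frac{\langle\xi\rangle^{2a}}n,\frac1\Lambda\Big)\\
&\le C\Big(\frac{\langle\xi\rangle}\Omega\Big)^{2s}|\beta(\xi)|^2+C\,\frac{\Omega^{2a}}n\,\varrho(\xi)\min\Big(1,\frac{\Omega}{\langle\xi\rangle}\Big)^{2d}.
\end{aligned}
$$

Under (N1) we have $\varrho\le C\sigma^2$, and under (N2) we have $\int\varrho\le C\sigma^2$. Integrating, we bound the risk by

$$C\Omega^{-2s}+C\sigma^2n^{-1}\Omega^{2a+d_0}\le C\Omega^{-2s}.$$

*Lower bound under (N1).* We set $\theta_j=0$ for $j>1$. Divide a cube contained in $K_1$ into $\Omega^d$ equal cubes, and place in each of them a bump $g_k(t)=g(\Omega(t-t_k))$. Here $g\ne0$ is a fixed smooth function with enough vanishing moments that $|\mathcal Fg(\xi)|\le C|\xi|^a$.

We have $\|\sum_k\pm g_k\|_{H^s}\le C\Omega^s$. This is immediate for integer orders and follows for all orders by interpolation. So the functions $\theta_1=c\,\Omega^{-s}\sum_k\pm g_k$ define elements of $\Theta_s$.

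By (A1), $\mathbb E\|Z_{11}*g_k\|_{L^2}^2\le C\Omega^{-2a-d}$. Changing one sign therefore gives a Kullback divergence of at most $Cn\sigma^{-2}\Omega^{-2s-2a-d}\le C$, and a squared distance of order $\Omega^{-2s-d}$. Assouad's lemma [14, Theorem 2.12] gives $\mathcal R_n(\sigma)\ge c\,\Omega^{-2s}$.

*Lower bound under (N2).* Let $\omega=(\Omega,0,\dots,0)$, and let $g\in C_c^\infty(K_1)$ be real and nonzero. We compare $\theta=0$ with the element of $\Theta_s$ whose only nonzero component is

$$\theta_1(t)=c\,\Omega^{-s}g(t)\cos(2\pi\omega\cdot t).$$

Its $L^2$ norm is of order $\Omega^{-s}$. Take for $\eta_1$ the restriction to $V$ of the centered stationary Gaussian field with spectral density

$$u(\xi)=c\,\sigma^2\big(\langle\xi-\omega\rangle^{-2d}+\langle\xi+\omega\rangle^{-2d}\big).$$

It satisfies (N2) for small $c$. The Kullback divergence is at most

$$\frac n2\int\frac{\mathbb E|\mathcal FZ_{11}|^2\,|\mathcal F\theta_1|^2}{u}\le Cn\sigma^{-2}\Omega^{-2s-2a}\le C .$$

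The two-point bound [14, Theorem 2.2] gives $\mathcal R_n(\sigma)\ge c\,\Omega^{-2s}$. □

### 6.3. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Fix $\delta>0$ with $-\delta>\delta_n$. For all large $\Omega$, no $(-\delta,\Omega)$-design is injective. Put $Q=(-\Omega/2,\Omega/2)^d$ and $r=s+2d$. Let $\epsilon\in(0,1)$ be a constant, to be chosen in Step 3.

*Step 1: a low-pass filter.* For large $\Omega$ there is a real function $\psi$, supported in the ball of radius $\delta/4$, such that

$$\mathcal F\psi\ge\tfrac12\ \text{ on }(1-\epsilon)Q,\qquad|\mathcal F\psi(\xi)|\le C\langle\xi/\Omega\rangle^{-r}\big(\mathbf 1_Q(\xi)+e^{-c\Omega}\big). \tag{6.12}$$

To construct it, put $\alpha=\delta/(4\sqrt d)$, and let $\rho$ be the probability density proportional to $\prod_l\operatorname{sinc}(\alpha\xi_l/\Omega)^{2\Omega}$. The integral of this product is bounded below, and $\mathcal F^{-1}\rho$ is supported in the required ball. For $|y|\ge\epsilon/4$ we have $|\operatorname{sinc}(\alpha y)|\le\min(e^{-c},1/|\alpha y|)$. So, for $y\ge\epsilon/4$, the $\rho$-probability of $\{|\xi|_\infty\ge y\Omega\}$ is at most $Ce^{-c\Omega}\langle y\rangle^{-r}$. The choice $\mathcal F\psi=\mathbf 1_{(1-\epsilon/2)Q}*\rho$ then satisfies (6.12).

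*Step 2: a large null space.* Put $D(x)=\Omega^{-d}(\psi*Z)(x)$ for $x\in\mathbb L$. This is a $(-\delta,\Omega)$-design. Hence there is a real $v^0\ne0$, with $v_j^0$ supported in $\mathbb L\cap K_j^{-\delta}$, such that $D*v^0=0$ on $V^\delta$.

Let $\mathcal E$ be the Euclidean space of real vectors $v$ with $v_j$ supported in $\mathbb L\cap K_j^{-3\delta/4}$, and let

$$\mathcal N=\{v\in\mathcal E:\ D*v=0\text{ on }V^{\delta/2}\}.$$

The translates of $v^0$ by lattice vectors of length at most $\delta/4$ belong to $\mathcal N$. They are linearly independent, because a product of nonzero trigonometric polynomials is nonzero. Thus

$$c_1\Omega^d\le\dim\mathcal N\le\dim\mathcal E\le c_2\Omega^d,$$

where $c_1,c_2>0$ depend on neither $Z$ nor $\epsilon$. Let $P$ be the orthogonal projection of $\mathcal E$ onto $\mathcal N$. It is a measurable function of $Z$.

*Step 3: from lattice vectors to kernels.* For $v\in\mathcal E$, put $\Psi v=\Omega^{-d/2}\psi*\psi*v$. Its $j$-th component is supported in $K_j$. The function $\mathcal Fv$ is periodic and $\int_Q|\mathcal Fv|^2=\Omega^d|v|^2$, so (6.12) gives $\|\Psi v\|_{H^s}\le C\Omega^s|v|$.

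Let $(e_l)$ be an orthonormal basis of $\mathcal N$. Bessel's inequality gives $\sum_l|\mathcal Fe_l(\xi)|^2\le\dim\mathcal E$ for every $\xi$. Also $|Q\setminus(1-\epsilon)Q|\le d\epsilon\Omega^d$. Choosing $\epsilon=c_1/(2dc_2)$, we obtain

$$\sum_l\|\Psi e_l\|_{L^2}^2\ge\frac1{16\,\Omega^d}\int_{(1-\epsilon)Q}\sum_l|\mathcal Fe_l|^2\ge\frac{\dim\mathcal N-d\epsilon\dim\mathcal E}{16}\ge c\dim\mathcal E. \tag{6.13}$$

If $v\in\mathcal N$, then $\psi*D*v=0$ on $V$. So $A\Psi v$ is the restriction to $V$ of $g=\Omega^{-d/2}\psi*(\psi*Z-D)*v$. By Poisson's formula,

$$\mathcal Fg(\xi)=-\Omega^{-d/2}\,\mathcal F\psi(\xi)\sum_{k\in\mathbb Z^d\setminus\{0\}}(\mathcal F\psi\,\mathcal FZ)(\xi+\Omega k)\ \mathcal Fv(\xi).$$

For $k\ne0$, the points $\xi$ and $\xi+\Omega k$ cannot both lie in $Q$. Using (6.12) and $|\mathcal Fv|\le C\Omega^{d/2}|v|$, we get

$$\|g\|_{H^d}\le Ce^{-c\Omega}\,\|Z\|_{L^1}|v|. \tag{6.14}$$

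*Step 4: a Bayes risk.* Since $\mathcal N$ depends on $Z$, we use a prior that does not. Let $v$ be uniform on the unit sphere of $\mathcal E$, and put $\theta_v=c\,\Omega^{-s}\Psi v\in\Theta_s$. Given $Z$, the reflected vector $v'=v-2Pv$ has the same law as $v$.

Under (N2), take for the noise the restriction to $V$ of the centered stationary Gaussian field with spectral density $c\sigma^2\langle\xi\rangle^{-2d}$. For this noise, as for white noise, a shift by $g|_V$ has Kullback divergence at most $C\sigma^{-2}\|g\|_{H^d}^2$.

Choose $z_0$ with $\mathbb P(\|Z\|_{L^1}\le z_0)\ge1/2$, and let $\Omega=\lceil C'\log(1/\sigma)\rceil$ with $C'$ large. On the event $\|Z\|_{L^1}\le z_0$, (6.14) shows that the conditional laws of $W$ under $\theta_v$ and $\theta_{v'}$ have divergence at most $1$. By the two-point bound, the two conditional risks of any estimator then sum to at least $c\|\theta_v-\theta_{v'}\|_{L^2}^2$. Averaging over $v$ and $Z$, and using (6.13), we find

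$$\mathcal R_n(\sigma)\ge c\,\Omega^{-2s}\,\mathbb E\Big[\mathbf 1_{\{\|Z\|_{L^1}\le z_0\}}\frac{\sum_l\|\Psi e_l\|_{L^2}^2}{\dim\mathcal E}\Big]\ge c\,\Omega^{-2s}.\qquad\square$$

*Proof of Corollary 3.5.* For small $\epsilon>0$ we have

$$(K_j')^\epsilon\subset K_j^{-\epsilon},\qquad U_j^\epsilon\subset(U_j')^{-\epsilon},\qquad V^\epsilon\subset(V')^{-\epsilon}.$$

An injective $(-\epsilon,\Omega)$-design for the first geometry is therefore an injective $(\epsilon,\Omega)$-design for the second. This proves the first assertion. The second follows from it and from Theorems 3.3 and 3.4. □

### 6.4. Proof of Theorem 4.1

We first give a way to build injective designs. It is a variant of the unique matching argument of Alon et al. [1].

Let $\omega\in\mathbb R^d$ and $\alpha_i,\alpha_j'\in\mathbb R$. Label the row $(i,x)$ by $\omega\cdot x+\alpha_i$ and the column $(j,y)$ by $\omega\cdot y+\alpha_j'$. Suppose that the column labels are distinct. Suppose also that each column can be matched with a row so that the matching is strictly increasing in the labels and every matched pair satisfies $x-y\in U_j^{-\delta}$. Define

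$$D_{ij}(t)=\mathbf 1_{U_j^{-\delta}}(t)\exp\big(-\lambda(\omega\cdot t+\alpha_i-\alpha_j')^2\big).$$

Consider the square submatrix formed by the matched rows. By the strict rearrangement inequality, the increasing matching is the only bijection that minimizes the sum of the squared differences of labels. Its term in the determinant is nonzero and dominates all the others as $\lambda\to\infty$. So $D$ is injective for large $\lambda$.

*(a)* As $\Omega\to\infty$ and then $\delta\to0$, the numbers of rows and columns, divided by $\Omega^d$, approach $n|V|$ and $\sum_j|K_j|$. If $\Delta<0$, there are more columns than rows for some $\delta<0$ and all large $\Omega$. Hence $\delta_n<0$.

If $\Delta>0$, take $\delta>0$ small and $\Omega$ large. There are then more rows than columns, and all differences $x-y$ lie in $U_j^{-\delta}$. Generic values of $\omega,\alpha_i,\alpha_j'$ make all labels distinct, so any increasing matching can be used above. Hence $\delta_n>0$.

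*(b)* Write $V\cap(0,T+L)=(u_0,u_1)$. Nonzero rows have $x\in U_j^{-\delta}+K_j^\delta\subset(0,T+L)$. The count used in (a), restricted to these rows, settles the case $\Delta<0$.

Let $\Delta>0$. Choose an affine map $\Phi$ of slope greater than $p/n$, with $\Phi(0)$ slightly above $u_0$ and $\Phi(L)$ slightly below $u_1$. Since $0\le u_0<T$ and $L<u_1\le T+L$, we have

$$\Phi(y)\in V,\qquad\Phi(y)-y\in(0,T)$$

at $y=0$ and $y=L$, and hence on all of $[0,L]$.

Label the rows by $x+i/(n\Omega)$ and the columns by $y+j/(p\Omega)$. Match the column labelled $\ell$ with the largest element of $(n\Omega)^{-1}\mathbb Z$ not exceeding $\Phi(\ell)$. The condition on the slope makes this matching strictly increasing. For small $\delta>0$ and large $\Omega$, every matched pair has $x\in V^{-\delta}$ and $x-y\in U_j^{-\delta}$. Hence $\delta_n>0$.

*(c)* Let $T>L$. For small $\delta>0$ and large $\Omega$, take for the $D_{1j}$ unit masses at lattice points of $U_j^{-\delta}$ close to $p$ distinct corners of the cube. The corresponding translates of $K_j^\delta$ are disjoint and lie in $V^{-\delta}$, so the design is injective. Hence $\delta_1>0$.

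Let $T<L$. For small $\delta>0$ and all large $\Omega$, some lattice translate of $U_1^\delta$ lies in $K_1^{-\delta}$. For any $(-\delta,\Omega)$-design, the corresponding translate of $(D_{12},-D_{11},0,\dots,0)$ is a null vector of the Sylvester matrix, because convolution is commutative. If this vector is zero, the columns with $j=1$ vanish. In both cases the design is not injective, so $\delta_1<0$. □
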